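# A Sharp Communication Speed Threshold for Linear Quadratic Gaussian Control of the Discrete Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quadratic Gaussian (LQG) control of the undamped discrete wave equation on a ring is considered, with Sobolev-weighted cost and sensor noise, when measurements travel between sites at a finite speed. The optimal cost per site is studied as the number of sites tends to infinity and then the spacing $h$ tends to zero. If communication is strictly faster than the waves, the centralized cost, which stays bounded, is recovered in this limit. If it is strictly slower, the optimal cost grows at the exact order $h^{-1/3}$. The lower bound holds for all nonlinear, time-varying and randomized policies, including those that signal through the plant. Linear time-invariant controllers attain both upper bounds. The same threshold is proved for every undamped, spatially invariant scalar chain with finite-range coupling, with the largest group velocity in place of the wave speed.

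## I. Introduction

A distributed controller is limited by how quickly its parts can exchange information. A standard guideline is that messages should travel at least as fast as disturbances do in the plant. Under this condition, optimal linear design is convex [1]–[3]. A similar condition is needed to confine disturbances exactly to a bounded region [4]. These results do not say how much performance must be lost when the condition fails. Slow communication produces a nonclassical information pattern, in which controllers can signal through the plant and nonlinear policies may outperform linear ones [5]. Here the plant is even a faster channel than the communication network.

The wave equation is a natural test case, because it appears to need very little communication. McCurdy and Jensen [6], extending a filtering result of Arbelaiz et al. [7], found parameters for which the optimal regulator and Kalman filter gains of the discrete wave equation are both diagonal. Further examples of diagonal gains appear in [8]. As noted in [6], the observer still contains a copy of the plant, so neighboring sites exchange state estimates. We ask how fast this remaining exchange has to be.

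Our main result is that, on long rings with small spacing $h$, the wave speed is a sharp threshold for performance. Any greater speed recovers the bounded centralized cost per site as $h\to0$. At any smaller positive speed the optimal cost per site has order $h^{-1/3}$, even if each site can read a fixed number of neighbors instantly. This holds for all positive parameter values in the Sobolev formulation of [6], including those that give diagonal gains.

Earlier results on the value of communication are of a different kind. Spatial decay of optimal gains [9] yields near-optimal local state feedback under uniform bounds on the plant [10], [11], and the effect of delay on such gains is studied in [12]. Fundamental limits for large lattices are known within classes of linear controllers [13], [14]. Lower bounds over all policies that are tight up to a constant are known for scalar plants with two controllers [15]. To our knowledge, no earlier result shows that communicating at the speed of the plant is necessary for bounded LQG cost over all policies, or determines the order of the loss.

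The lower bound rests on an entropy inequality in a tilted time variable. A slow controller is still causal in this variable, but the fast waves run backward. The argument draws on information-theoretic proofs of Bode's integral [16], [17] and on prediction from a half-plane [18]. The inverse of the wave operator that we use resembles Faddeev's direction-dependent Green's function [19].

Section II fixes notation and Section III states the problem. Section IV gives linear controllers for both regimes. Section V develops the estimates for arbitrary policies. The threshold theorem is proved and interpreted in Section VI. Proofs of the lemmas are in the Appendix.

## II. Notation and Mathematical Preliminaries

Sites are indexed by $j\in\mathbb Z_n$, with ring distance $\operatorname{dist}$. White noises are understood as derivatives of Brownian motions. We write $A\lesssim B$ if $A$ is at most a constant times $B$. These constants may depend on the fixed data of the problem, including the communication speed, but not on $h$, $n$ or the policy.

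A convolution kernel $k(j,t)$ on $\mathbb Z\times\mathbb R$ has the symbol
$$F(\xi,\omega)=\sum_j\int k(j,t)e^{-i(\omega t-\xi j)}\,dt .$$
A filter and its symbol are denoted by the same letter. The integral $\int F$ is taken over $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ with measure $d\xi\,d\omega/(2\pi)^2$.

We use the following bound [20, Proposition 1 and Eq. (2)]. On a finite time interval, let $Z$ be a standard vector white noise plus an adapted drift $g$. Then every integrable functional $\Phi$ satisfies
$$\mathbb E\,\Phi(Z)\le \tfrac12\,\mathbb E\int|g|^2dt+\log\mathbb E_0\,e^{\Phi(Z)},\tag{1}$$
where $Z$ is a standard white noise under $\mathbb E_0$.

## III. LQG Control with Finite Communication Speed

Let $\lambda(\xi)\ge0$ be an even, nonconstant trigonometric polynomial of degree $N_0$, and let $\Lambda$ be the circulant matrix with symbol $\lambda$. The discrete wave equation is the case $\lambda(\xi)=4\sin^2(\xi/2)$. On $n$ sites with spacing $h$, consider
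$$\ddot p=-\frac{c^2}{h^2}\Lambda p+u+d,\qquad y=p+m,\tag{2}$$
with zero initial state. The white noises $d$ and $m$ are independent, with intensities $\sigma_d^2I$ and $\sigma_m^2(I+\alpha^2\Lambda/h^2)^{-1}$. The cost per site is
$$\limsup_{T\to\infty}\frac1{nT}\,\mathbb E\int_0^T\left(\frac{p^T(I+\alpha^2\Lambda/h^2)p}{q_1^2}+\frac{|\dot p|^2}{q_2^2}+\frac{|u|^2}{r^2}\right)dt .\tag{3}$$
The parameters $c,\alpha,\sigma_d,\sigma_m,q_1,q_2,r$ are positive and fixed. For the wave equation, this is the Sobolev formulation of [6], with $h$ in place of $\Delta x$.

Fix a speed $v\in(0,\infty]$ and an integer $R\ge0$. A policy has *communication speed $v$* if $u_j(t)$ is a measurable function of time, of a shared random seed independent of the noises, and of the records
$$y_k(s),\qquad s\le t-\frac hv\,\big(\operatorname{dist}(j,k)-R\big)_+ .\tag{4}$$
Weak solutions of the closed loop are allowed. There is no limit on memory or bandwidth. Let $J_n(h,v)$ be the infimum of (3) over these policies. In particular, $J_n(h,\infty)$ is the centralized LQG cost.

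The largest group velocity of the plant is
$$v_*=c\,\sup_{\lambda(\xi)>0}\Big|\frac{d}{d\xi}\sqrt{\lambda(\xi)}\Big| .$$
For the wave equation, $v_*=c$.

We choose units in which $c=\alpha=\sigma_d=1$, and assume $h\le1$. Put $Q=h^2I+\Lambda$, with symbol $\mu=h^2+\lambda$. By the Fejér–Riesz theorem, $Q=C^TC$, where $C$ is a real polynomial in the shift $(Sx)_j=x_{j+1}$. This polynomial has a positive constant term, no zeros in the closed unit disc, and coefficients bounded uniformly in $h$.

Now divide time, $p$ and $y$ by $h$, and write $x=p/h$ and $b=\sqrt h/\sigma_m$. The model becomes
$$\ddot x+\Lambda x=f:=hu+\sqrt h\,W,\qquad z:=bCy=bCx+V,\tag{5}$$
with independent standard white noises $V,W$. The running cost is comparable to $|Cx|^2+|\dot x|^2+|u|^2$. The delay in (4) becomes $(\operatorname{dist}(j,k)-R)_+/v$. The wave operator has symbol
$$D(\xi,\omega)=\lambda(\xi)-\omega^2 .$$

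## IV. Performance Achievable by Linear Controllers

### A. Fast communication

An observer with diagonal gains is itself a damped wave system. Its impulse response is very small outside any cone of speed greater than $v_*$, so it can be truncated to such a cone.

**Lemma 1.** *The centralized cost satisfies $J_n(h,\infty)\lesssim1$. If $v>v_*$, then*
$$\lim_{h\to0}\ \limsup_{n\to\infty}\ \big(J_n(h,v)-J_n(h,\infty)\big)=0 .$$
*This limit is achieved by linear, time-invariant and spatially invariant controllers.*

*Proof.* See Appendix A.

### B. Slow communication

At a lower speed, a site can still estimate its velocity by integrating the measured elastic force $-\Lambda y$, and use this estimate for weak damping. In the units of (5), a damping rate $\gamma$ gives a state cost of order $h/\gamma$. The sensor noise passed to the actuator costs $\gamma^2/h^3$. The two terms balance at $\gamma=h^{4/3}$.

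**Lemma 2.** *For every $v>0$ and all sufficiently small $h$, there is a linear, time-invariant and spatially invariant controller with communication speed $v$ and cost $\lesssim h^{-1/3}$, uniformly in $n$.*

*Proof.* See Appendix B.

## V. Limits on Arbitrary Controllers

Throughout this section, $0<v<v_*$. Fix $h$ and a number $J\ge1$ with $J>\liminf_nJ_n(h,v)$.

### A. A stationary limit

Choose policies of cost less than $J$ along a sequence $n\to\infty$. Including a uniformly random rotation of the ring in the seed makes all moments rotation invariant. Define the *mean* of a quantity by taking its expectation, averaging in time with weight $\epsilon e^{-\epsilon t}$, and taking ultrafilter limits, first as $\epsilon\to0$ and then as $n\to\infty$.

Apply this mean to products of smooth, compactly supported filters of $(x,u,V,W)$. The result is a translation-invariant covariance on $\mathbb Z\times\mathbb R$. It has a matrix spectral measure by the Bochner–Schwartz theorem. We regard the signals as stationary fields with this covariance, and write $\|\cdot\|$ for the root mean square. The fields $V,W$ are uncorrelated unit white noises, and $Dx=f$. The spectral measures of $x$ and $u$ obey
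$$\int(\mu+\omega^2)\,dS_x+\int dS_u\lesssim J .\tag{6}$$

For $N\in\{V,W\}$, the Cauchy–Schwarz inequality shows that the cross spectra of $x$ and $u$ with $N$ have densities $x_N$ and $u_N$. It also shows that the measures with densities $|x_N|^2$ and $|u_N|^2$ are dominated by $S_x$ and $S_u$. Hence $x_N\in L^1\cap L^2$ and $\int|u_N|^2\lesssim J$. The dynamics give
$$Dx_V=hu_V,\qquad Dx_W=\sqrt h+hu_W .\tag{7}$$

The state is uncorrelated with future noise. Therefore
$$\int Mx_N=0\tag{8}$$
whenever $M(\xi,\cdot)$ is analytic in $\operatorname{Im}\omega<0$ and bounded there uniformly in $\xi$. Indeed, the inverse transform of $Mx_N$ is continuous in time and vanishes at negative times.

### B. An entropy inequality in tilted time

For $0<a\le1/v$, call $t-aj$ the *tilted time* of the point $(j,t)$. Put
$$\zeta=\xi-a\omega,\qquad\delta=aR .$$
Let $\mathcal K_a$ be the set of symbols $\int_0^\infty k(\zeta,t)e^{-i\omega t}dt$, where $k$ is Borel and $|k(\zeta,t)|\le Me^{-t/M}$ for some $M$. These filters are causal in tilted time.

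A *predictor* is a field
$$\theta=Fz+e^{-i\delta\omega}Af,\qquad F,A\in\mathcal K_a .$$
Its correlation with $N\in\{V,W\}$ is
$$[\theta,N]=\operatorname{Re}\int\big(bFCx_N+he^{-i\delta\omega}Au_N\big).\tag{9}$$
Predictors are tools of the analysis, and may use the ordinary future.

**Lemma 3.** *For $0<a\le 1/v$, any two predictors satisfy*
$$[\theta_2,W]-\tfrac12\|\theta_2\|^2\le-[\theta_1,V]+\tfrac12\|bCx-\theta_1\|^2 .\tag{10}$$

*Proof.* See Appendix C.

The left side measures what the tilted past reveals about the disturbance. The right side will be bounded by the control effort.

### C. Predicting the disturbance

Locally, $\lambda=\Omega^2$ with $\Omega$ real analytic, so the zero set of $D$ is a union of branches $\omega=\Omega(\xi)$. No branch is linear. Thus $\Omega'$ takes only finitely many values at points where $\Omega=0$ or $\Omega''=0$. Choose $a_0\in(1/v_*,1/v)$ so that $1/a_0$ is not one of these values. Let $\mathcal I\subset(1/v_*,1/v)$ be a sufficiently short compact interval centered at $a_0$, chosen independently of $h$.

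A wave with $a\Omega'>1$ carries a record of the disturbance into the tilted past. The smaller the energy in the plant, the easier this record is to read.

**Lemma 4.** *If $hJ$ is sufficiently small, then for each $a\in\mathcal I$ there is a predictor with*
$$[\theta_2,W]-\tfrac12\|\theta_2\|^2\gtrsim h/J,$$
*uniformly in $a$.*

*Proof.* See Appendix D.

### D. Predicting the measurement

Predicting $bCx$ requires an inverse of $D$ that is causal in tilted time. The difficulty comes from waves whose group velocity is near $1/a$. A policy could concentrate its effort on these waves for one value of $a$, but not for all values at once. We therefore fix a smooth probability density $\psi$ supported in $\mathcal I$, and write $\langle\cdot\rangle$ for the average over $a$.

**Lemma 5.** *For all sufficiently small $\eta>0$ and all $a\in\mathcal I$, there are symbols $B,H$, measurable in $a$, such that $|B|\le1$ and both $1-B$ and $BH$ belong to $\mathcal K_a$. The remainder*
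$$G=C/D-e^{-i\delta\omega}H$$
*is bounded and is $O(1/|\omega|)$ at infinity. Uniformly in $a$, $h$ and $\eta$,*
$$\int|1-B|^2\lesssim\eta^3,\qquad\int|G|^2\lesssim\eta^{-1},\tag{11}$$
$$\sup_{\xi,\omega}\,\langle|G|^2\rangle\lesssim\eta^{-3},\qquad\int|\langle G\rangle|^2\lesssim1 .\tag{12}$$

*Proof.* See Appendix E.

## VI. Communication Speed and Performance Analysis

**Theorem 1.** *Consider (2)–(4), with $\lambda$, $R$, $v$ and all parameters other than $h$ and $n$ fixed. The centralized cost $J_n(h,\infty)$ is bounded uniformly in $n$ and small $h$. Moreover:*

*(i) If $v>v_*$, then*
$$\lim_{h\to0}\ \limsup_{n\to\infty}\big(J_n(h,v)-J_n(h,\infty)\big)=0 .$$

*(ii) If $0<v<v_*$, there are constants $c_1,c_2>0$ such that, for all sufficiently small $h$,*
$$c_1h^{-1/3}\le\liminf_{n\to\infty}J_n(h,v)\le\limsup_{n\to\infty}J_n(h,v)\le c_2h^{-1/3}.$$

*Linear, time-invariant and spatially invariant controllers achieve (i) and the upper bound in (ii).*

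*Proof.* By Lemmas 1 and 2, only the lower bound remains. Put $J=1+\liminf_nJ_n(h,v)$. Lemma 2 gives $J\lesssim h^{-1/3}$, so Lemma 4 applies for small $h$. Apply Lemma 5 with
$$\eta^3=h^{3/2}J^{1/2},$$
which tends to zero with $h$. Take
$$\theta_1=(1-B)z+be^{-i\delta\omega}BHf .$$
Since $z=bCx+V$ and $f=Dx$,
$$bCx-\theta_1=bBGf-(1-B)V .\tag{13}$$
By (7)–(9),
$$[\theta_1,V]=b\operatorname{Re}\int Cx_V-hb\operatorname{Re}\int BGu_V=-hb\operatorname{Re}\int BGu_V .$$
Replacing $B$ by $1$ in the last expression changes it by at most $\int|1-B|^2+h^2b^2\|Gu\|^2$.

Substitute these relations and Lemma 4 into (10). Since $b^2=h/\sigma_m^2$, there is $c_0>0$ such that, for every $a\in\mathcal I$,
$$\frac{c_0h}{J}\le hb\operatorname{Re}\int Gu_V+O\Big(\int|1-B|^2+h^3\|Gu\|^2+h^2\int|G|^2\Big).$$
Neither $u_V$ nor $S_u$ depends on $a$. Averaging over $a$ and using (6), (11), (12) and the Cauchy–Schwarz inequality gives
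$$\frac hJ\lesssim h^{3/2}J^{1/2}+\eta^3+\frac{h^3J}{\eta^3}+\frac{h^2}{\eta}\lesssim h^{3/2}J^{1/2}.$$
Thus $J\gtrsim h^{-1/3}$, and the same holds for $J-1$ when $h$ is small. ∎

For the wave equation, suppose that neighboring sites are joined by links whose latency is a fixed multiple of the time $h/c$ that a wave needs to cross one cell. A multiple below one causes no loss in the limit. A multiple above one makes the cost diverge, however the controller is designed. In that regime, faster links can improve the optimal cost by at most a constant factor, and the same is true of nonlinear signaling through the plant. The lower bound also covers policies with no communication at all, or with access only to a fixed number of neighboring sensors.

The theorem identifies the role of the communication that remains in [6]. Under the condition
$$\frac{\alpha^2\sigma_d}{c^2\sigma_m}=\frac{\alpha^2r}{c^2q_1}=2$$
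found there, both gains are diagonal, and optimal *state* feedback needs no communication. The loss in (ii) is then caused entirely by estimation. Each sensor sees a short wave packet only briefly. The observer combines these weak observations by carrying its estimate along with the packet, and a slow network cannot keep up.

The order of limits is part of the statement. We let $n\to\infty$ first, so the ring is long, and we make no lower-bound claim for a circle of fixed circumference. The result is consistent with the decay estimates of [10], [11], which concern state feedback and uniformly bounded plant matrices.

## VII. Conclusion

For undamped scalar chains in the Sobolev LQG formulation, the largest group velocity separates two regimes in the limit of long rings and small spacing. Faster communication recovers the centralized cost. Slower communication has optimal cost of order $h^{-1/3}$ over all policies, and linear controllers attain this order.

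We have not treated the endpoint $v=v_*$ or found the leading constant in Theorem 1(ii). Higher-dimensional lattices also remain open, since Lemma 5 would have to allow degenerate tangencies of the dispersion relation.

## Appendix

### A. Proof of Lemma 1

In this proof we use the variables of (2), with $c=\alpha=\sigma_d=1$. Put $\ell=\lambda(\xi)/h^2$. As in [6], the centralized problem decouples over spatial frequency. The regulator and filter gains are
$$k_1=-\ell+\sqrt{\ell^2+r^2(1+\ell)/q_1^2},\qquad k_2=\sqrt{2k_1+r^2/q_2^2},$$
$$l_2=-\ell+\sqrt{\ell^2+(1+\ell)/\sigma_m^2},\qquad l_1=\sqrt{2l_2}.$$
They stay in a compact subset of $(0,\infty)^4$ and converge as $\ell\to\infty$.

*Constant gains.* Use the coordinates $(\sqrt{1+\ell}\,p,\dot p)$ for both the state and the estimation error. The closed loop is a cascade of two damped oscillators, with characteristic polynomials $s^2+k_2s+\ell+k_1$ and $s^2+l_1s+\ell+l_2$. For gains in a compact subset of $(0,\infty)^4$, it is exponentially stable uniformly in $\ell$. Its coupling, input and output matrices are bounded, and all its matrices are Lipschitz in the gains uniformly in $\ell$.

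The cost of a mode is therefore bounded and uniformly Lipschitz in the gains. This proves $J_n(h,\infty)\lesssim1$. Now fix the gains at their limits as $\ell\to\infty$. The excess cost of a mode is bounded and tends to zero as $\ell\to\infty$. As $n\to\infty$, the excess per site becomes an integral over $\xi$. This integral tends to zero with $h$, because $\lambda>0$ almost everywhere.

*Truncation.* The controller with constant gains has transfer function
$$\frac{(k_1l_1+k_2l_2)s+k_1l_2-k_2l_1\ell}{(s+l_1)(s+k_2)+\ell+l_2+k_1}.$$
Its impulse response is a fixed linear combination of $\partial_tg$, $g$ and $\ell g$, where
$$g(\xi,t)=e^{-(l_1+k_2)t/2}\,\frac{\sin(t\sqrt{\ell+m_0})}{\sqrt{\ell+m_0}}$$
and $m_0$ is a real constant. This function is entire in $\xi$.

Choose $v'\in(v_*,v)$. Since $\lambda=\Omega^2$ locally, with $|\Omega'|\le v_*$, a small fixed $\epsilon>0$ satisfies $|\operatorname{Im}\sqrt{\lambda(\xi\pm i\epsilon)}|\le v'\epsilon$ for all real $\xi$. Shifting the contour bounds the spatial Fourier coefficients by
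$$|g_j(t)|/t+|\partial_tg_j(t)|\lesssim(1+t)\exp\big(-\epsilon|j|+v'\epsilon t/h+|m_0|^{1/2}t\big).$$
Delete the coefficients of $g$ and of $\partial_tg$ with $|j|>vt/h-N_0$, and form the same linear combination. The resulting kernel is supported in $h|j|\le vt$, so its periodization satisfies (4).

The deleted parts of $g$ and $\partial_tg$ are $O(te^{-\epsilon't/h})$ and $O(e^{-\epsilon't/h})$, for some fixed $\epsilon'>0$. Also $h\sqrt{1+\ell}\lesssim1$. Hence the change in the controller, divided by $\sqrt{1+\ell}$, has $H_\infty$ norm $O(h)$ and $H_2$ norm $O(\sqrt h)$. This normalized change acts on $\sqrt{1+\ell}\,y$, which is a state coordinate plus white noise of fixed intensity. By the small-gain theorem and the uniform bounds above, the loop remains stable and its cost changes by $O(\sqrt h)$, uniformly in $\xi$. ∎

### B. Proof of Lemma 2

Put $\gamma=h^{4/3}$ and $L=N_0/v$. Choose $E(s)$ to be $e^{-Ls}$ times a stable proper rational function, with
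$$|E(s)-1|\le1/20\quad\text{for }\operatorname{Re}s\ge0,\ |s|\le2\max\sqrt{1+\lambda}.$$
A Taylor polynomial of $e^{Ls}$ of large degree $k$, divided by $(1+\epsilon s)^k$ with small $\epsilon$, provides the rational factor. For a small fixed $\rho>0$, use $hu=-Ky$ with
$$K=\frac{h^2}{1+\gamma s/(4h^2)}-\frac{\gamma\mu E(s)}{M(s)},\qquad M(s)=s+\rho(h+\lambda e^{-Ls}).$$
When $1/M$ is expanded in powers of $\lambda$, every factor $\lambda$ in $K$ carries a delay $L$. The controller therefore satisfies (4).

*Stability.* Let $\operatorname{Re}s\ge0$. Since $|e^{-Ls}-1|\le L|s|$, for small $\rho$ we have $|M|\ge\frac12|s+\rho(h+\lambda)|$. Thus $K$ is stable. Set $D_0=s^2+\gamma s+\mu$, which satisfies $|D_0|\ge\gamma|s|$.

The first term of $K$ differs from $h^2$ by at most $\gamma|s|/4\le|D_0|/4$. The second differs from $\gamma s$ by $\gamma|\mu E/M+s|$. This is also at most $|D_0|/4$, as the following two cases show.

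- If $s$ is within $\sqrt\mu/100$ of $\pm i\sqrt\mu$, then $|\mu/s^2+1|\le0.03$ and $M/s=1+O(\rho)$. Hence $|\mu E/M+s|\le|s|/4$ for small $\rho$.
- Otherwise $|s^2+\mu|\gtrsim|s|^2+\mu$. Both $\gamma|s|$ and $\gamma\mu/|M|$ are $O(\gamma/h)(|s|^2+\mu)$, and $\gamma/h\to0$.

It follows that $|s^2+\lambda+K|\ge|D_0|/2$, so every mode is stable.

*Cost.* The noise in $y$ has spectral density $\sigma_m^2/(h\mu)$. The spectral density of $x$ is therefore
$$\lesssim\frac{h+|K|^2/(h\mu)}{|D_0|^2}.$$
The bound on $M$ and the inequalities $h^2\le\mu\le h+\lambda$ give $\int|K(i\omega)|^2d\omega\lesssim\gamma^2\mu$. Thus the noise passed directly to $u$ costs $O(\gamma^2/h^3)$. It remains to bound the state cost and the variance of $Kx/h$.

For $|\omega|\ge\sqrt\mu/2$ we have $|K|\lesssim h\sqrt\mu$. This range contributes
$$\lesssim h\int\frac{\mu+\omega^2}{|D_0(i\omega)|^2}\,d\omega=\frac{2\pi h}{\gamma}.$$
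For $|\omega|<\sqrt\mu/2$ we have $|K|\lesssim\mu\lesssim|D_0|$. This range contributes
$$\lesssim\frac h{\sqrt\mu}+\frac1{h^3\mu}\int|K|^2d\omega\lesssim1+\frac{\gamma^2}{h^3}.$$
Every mode therefore has cost $O(h^{-1/3})$. ∎

### C. Proof of Lemma 3

In this proof $h$ is fixed, and constants may depend on it.

*Reduction to smooth kernels.* Finite sums $\sum_je^{ij\zeta}k_j(t)$, with $k_j\in C_c^\infty(0,\infty)$, are dense in $L^2(\varrho(d\zeta)\,e^{t/M}dt)$ for any finite measure $\varrho$. Take $\varrho$ to be Lebesgue measure plus the $\zeta$-marginals of $S_x$ and $S_u$. This norm controls $\int|F|^2$ and $\int\sup_\omega|F|^2d\varrho$, so every term of (10) is continuous in it.

We may therefore assume that the kernels are smooth, with compact support in $\{t>aj\}$. We may also assume that they are real, since taking real parts preserves (9) and does not increase either norm in (10).

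*Triangular whitening.* Cut the ring and label the sites $1,\dots,n$. Let $Q=U^TU$ be the Cholesky factorization, with $U$ upper triangular, and put $z'=bUy$. Then $z'$ is standard white noise plus the drift $bUx$, and $|Ux|=|Cx|$. Moreover, $y_k$ is a combination of the $z'_l$ with $l\ge k$.

We claim that $\|U-C\|_F^2=o(n)$, where $\|\cdot\|_F$ is the Frobenius norm. Let $C_0$ be the constant term of $C$. Up to a matrix of bounded Frobenius norm, $C^{-1}$ is upper triangular with diagonal $1/C_0$. Jensen's formula gives $(\det U)^{1/n}=|\det C|^{1/n}\to C_0$. By the arithmetic–geometric mean inequality,
$$\operatorname{tr}(UC^{-1})\ge n(\det U)^{1/n}/C_0-O(\sqrt n)=n-o(n).$$
Since $UC^{-1}$ is orthogonal, $\|UC^{-1}-I\|_F^2=o(n)$, and the claim follows.

Each row of $U-C$ has a bounded number of nonzero entries, because Cholesky factorization fills only the band and the last $N_0$ columns. By rotation invariance, any fixed time smoothing of $z'-z$ therefore has site-averaged mean square $o(1)$. The same holds for its integrals over a bounded time window.

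*The entropy bound.* Fix a window $[t_0,t_0+\tau]$ and condition on the seed and the history before $t_0$. Let $j$ be farther than $R+v\tau+1$ from the cut. If $u_j(t)$ uses $y_k(s)$ within the window, then (4) and $a\le1/v$ give
$$s-ak\le t-aj+\delta .$$
By triangularity, $u_j(t)$ is a function of $z'$ at tilted times at most $t-aj+\delta$.

Form $\theta_1,\theta_2$ with $z'$ in place of $z$. Set them to zero wherever their kernels reach outside the window or touch an excluded site near the cut. Define any divergent integral of $u$ to be zero, which changes nothing under the actual law. Both predictors are now functions of $(z',W)$ at earlier tilted times.

Freeze the predictors at the left endpoints of a fine grid in tilted time, and set
$$\Phi=\sum_j\int\big(\theta_1z'+\theta_2W-\tfrac12\theta_1^2-\tfrac12\theta_2^2\big)\,dt .$$
If $(z',W)$ is white noise, integrating out the Gaussian increments from the latest tilted time to the earliest gives $\mathbb E_0e^\Phi=1$. Under the actual law, the drift of $(z',W)$ is adapted in *ordinary* time. Hence (1) yields
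$$\mathbb E\,\Phi\le\tfrac12\,\mathbb E\int_{t_0}^{t_0+\tau}|bCx|^2dt .\tag{14}$$

*Passage to the limit.* On the intervals where they are used, the predictors have square-integrable time derivatives. Summation by parts therefore lets us remove the grid in (14). Divide by $n\tau$, take the mean over $t_0$ and $n$ as in Section V-A, and then let $\tau\to\infty$. The omitted fractions of sites and times vanish. The estimate for $z'-z$, with integration by parts for the term $\theta_1(z'-z)$, lets us replace $z'$ by $z$.

The mean of a smooth predictor times a white noise is the integral of their cross spectrum. To see this, mollify the noise in time and bound the error uniformly by integration by parts. The direct white-noise terms $\int F$ and $\int e^{-i\delta\omega}A$ vanish, because the kernels vanish at the origin. These means are therefore given by (9). Substituting $z=bCx+V$ and completing the square gives (10). ∎

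### D. Proof of Lemma 4

Since $a_0v_*>1$, there is an arc $\omega=\Omega(\xi)$ on which $a\Omega'>1$ for all $a\in\mathcal I$. Along it, $\zeta=\xi-a\Omega(\xi)$ is strictly decreasing, so the arc can also be written as $\omega=\omega_1(\zeta)$. Choose a smooth nonzero function $\chi(\zeta)\ge0$, supported inside this range of $\zeta$ and away from the zeros of $\lambda$. After shortening $\mathcal I$, one choice works for every $a$. Put
$$w=\omega-\omega_1(\zeta),\qquad\varphi(w)=\frac{e^{-i\delta w}}{iw(1+iw)},\qquad\Theta=\chi(\zeta)\varphi(w).$$
The symbol $\Theta D$ is bounded. On its support $\lambda(\xi)+\omega^2\gtrsim1$, since $\xi=\zeta$ when $\omega=0$.

For $\epsilon>0$, define the predictor
$$\theta^\epsilon=\frac{iw}{\epsilon+iw}\,\Theta f .$$
By (6) and $f=Dx$, we have $\|\theta^\epsilon\|^2\lesssim J$ uniformly in $\epsilon$. The symbol applied to $f$ has integral zero, as closing the contour in the lower half-plane shows. Thus (7), (9) and dominated convergence give
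$$\lim_{\epsilon\to0}[\theta^\epsilon,W]=\operatorname{Re}\int\Theta Dx_W .$$

We compare $\Theta$ with a filter that is causal in ordinary time. Define
$$\tilde\chi(\xi)=\chi(\xi-a\Omega(\xi))\,(1-a\Omega'(\xi)),\qquad\tilde\Theta=\tilde\chi(\xi)\,\varphi(\omega-\Omega(\xi)),$$
with $\tilde\chi=0$ outside the range of the arc. Near the arc, $\omega-\Omega(\xi)=(1-a\Omega')w+O(w^2)$. The poles of $\Theta$ and $\tilde\Theta$ therefore cancel, and $|\Theta-\tilde\Theta|\lesssim(1+\omega^2)^{-1}$.

Equation (8) applies with $M=\tilde\Theta D$. Consequently,
$$\operatorname{Re}\int\Theta Dx_W=\operatorname{Re}\int(\Theta-\tilde\Theta)(\sqrt h+hu_W).$$
The function $\operatorname{Re}\varphi$ is integrable, with $\int\operatorname{Re}\varphi\,dw=-\pi$. Because $1-a\Omega'<0$, a change of variables gives $\int\tilde\chi\,d\xi=-\int\chi\,d\zeta$. For a slow wave the sign would be reversed, and the two terms would cancel. We obtain
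$$\lim_{\epsilon\to0}[\theta^\epsilon,W]=-\frac{\sqrt h}{2\pi}\int\chi\,d\zeta+O(h\sqrt J).$$
If $hJ$ and $\epsilon$ are small, then $-[\theta^\epsilon,W]\gtrsim\sqrt h$. Taking $\theta_2=-\kappa(\sqrt h/J)\,\theta^\epsilon$, with a small fixed $\kappa>0$, proves the lemma. ∎

### E. Proof of Lemma 5

*Zeros of the wave operator.* For fixed $(a,\zeta)$, regard $P=e^{i\delta\omega}C/D$ as a meromorphic function of $\omega$, with $\xi=\zeta+a\omega$. The real zeros of $D$ lie in a fixed bounded set. By the choice of $\mathcal I$, each is of one of three kinds:

- a simple zero;
- a crossing at $\omega=0$, where each factor $\Omega\pm\omega$ has a simple zero;
- a *tangency*, where $a\Omega'=1$, $\Omega\ne0$ and $\Omega''\ne0$.

Zeros of the first two kinds remain real when $(a,\zeta)$ is perturbed. There are finitely many tangencies $(\xi_a,\Omega(\xi_a))$. They depend smoothly on $a$, with $d\xi_a/da\ne0$. The reflection $F\mapsto\overline{F(-\xi,-\omega)}$ fixes $P$, preserves $\mathcal K_a$, and reverses the sign of $\Omega''$. We describe the tangencies with $\Omega''<0$ and treat the others by reflection.

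In a small fixed neighborhood $\mathcal N$ of such a tangency, put
$$\Delta=\omega-\Omega(\xi),\qquad\nu=\omega-\Omega(\xi_a)-\frac{\xi-\xi_a}{a},\qquad X=\sqrt{-\Omega''(\xi_a)/2}\,(\xi-\xi_a).$$
The quantity $\nu$ depends only on $(a,\zeta)$, and $\Delta=\nu+X^2+O(|X|^3)$. The two nearby zeros are real if $\nu\le0$. If $\nu>0$, they are complex conjugates with imaginary parts of size $\sqrt\nu$. The function $P\Delta$ is smooth uniformly in $h$. Let $\kappa_a$ be its value at the tangency.

*Construction.* Select all real zeros, together with the nonreal pairs for which $0<\nu\le\eta^2$. Denote them by $\omega_k$, with multiplicity, and let $H^0$ be the sum of the principal parts of $P$ at these points. For a small fixed $\beta>0$, define
$$H=H^0+\sum_{\text{tangencies}}\mathbf 1_{\{\eta^2<\nu<\beta\}}\frac{3\kappa_a}{(\sqrt\nu+iX)^2},\qquad B=\prod_k\frac{\omega-\omega_k}{\omega-\omega_k-i\gamma}.\tag{15}$$
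Here $X$ is extended as an affine function of $\omega$ at fixed $\zeta$. We take $\gamma=\eta^3$ if all selected zeros are real. Otherwise we take $\gamma$ to be a fixed multiple of $\eta$, large enough that $|\operatorname{Im}\omega_k|\le\gamma/2$.

To obtain uniform bounds, fix $(a,\zeta)$ and surround its distinct real zeros by small disjoint circles. For nearby parameters, $P$ is bounded on these circles and the number of zeros in each is unchanged. The zeros within a circle are either all selected or all unselected. The sum of their principal parts is a Cauchy integral over the circle, and $P$ minus this sum is analytic inside.

Finitely many such parameter neighborhoods cover all $(a,\zeta)$, and for small $\eta$ their circles contain all selected zeros. Thus the number of selected zeros is bounded, and
$$|P-H^0|\lesssim(1+|\omega|)^{-1},$$
except near a tangency whose pair is unselected. There $H^0=O(1)$ instead. The same representation shows that $H^0\prod_k(\omega-\omega_k)$ is a polynomial with bounded coefficients.

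Therefore $1-B$ and $BH$ are strictly proper rational functions of $\omega$, with bounded degree and coefficients. For fixed $\eta$, their poles lie in a compact subset of the upper half-plane. Hence they belong to $\mathcal K_a$.

Each factor of $B$ has modulus at most one on the real line, so $\int|1-B|^2d\omega\lesssim\gamma$. The larger value of $\gamma$ is used on a set of $\zeta$ of measure $O(\eta^2)$. This proves the first bound in (11).

*Size of the remainder.* For each tangency, let
$$\mathcal S_a=\{(\xi,\omega)\in\mathcal N:\ \nu>\eta^2,\ \Delta<\beta\}.$$
Outside these sets, $|G|\lesssim(1+|\omega|)^{-1}$. This part contributes $O(1)$ to each remaining bound. On $\mathcal S_a$ we have $\Delta\ge\nu$, and $\Delta$ is comparable to $\nu+X^2$. Hence
$$G=e^{-i\delta\omega}\kappa_a\left(\frac1\Delta-\frac3{(\sqrt\nu+iX)^2}\right)+O(\Delta^{-1/2}).\tag{16}$$
In particular $|G|\lesssim1/\Delta$ there, and
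$$\int_{\mathcal S_a}|G|^2\lesssim\int_{\eta^2}^\infty\int_{\mathbb R}\frac{dX\,d\nu}{(\nu+X^2)^2}\lesssim\eta^{-1}.$$
This completes (11).

For fixed $(\xi,\omega)$, membership in $\mathcal S_a$ requires $\Delta>\eta^2$ and $|\xi-\xi_a|\lesssim\sqrt\Delta$. The latter restricts $a$ to a set of length $O(\sqrt\Delta)$. The contribution to $\langle|G|^2\rangle$ is thus $O(\Delta^{-3/2})=O(\eta^{-3})$. This is the first bound in (12).

*Cancellation in the average.* Fix $(\xi,\omega)\in\mathcal N$ with $\eta^2<\Delta<\beta$. Change variables from $a$ to
$$Y=\operatorname{sign}(\xi-\xi_a)\sqrt{\Delta-\nu}.$$
This is a smooth coordinate, with $Y=X+O(X^2)$ and $|\partial_aY|\gtrsim1$. We let $a$ range over a slightly larger interval than $\mathcal I$, with $\psi$ extended by zero. If $\mathcal N$ and $\beta$ are small, this interval covers $|Y|\le\sqrt\beta$.

The condition $\nu>\eta^2$ becomes $|Y|<Y_0:=\sqrt{\Delta-\eta^2}$. Replace $X$ by $Y$ in (16), and freeze the smooth factor $\psi(a)e^{-i\delta\omega}\kappa_a|da/dY|$ at $Y=0$. Each change produces an error $O(\Delta^{-1/2})$ in the integrand, and hence $O(1)$ in the integral. Since $\nu+Y^2=\Delta$, and the imaginary part below is odd in $Y$,
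$$\int_{-Y_0}^{Y_0}\left(\frac1\Delta-\frac3{(\sqrt\nu+iY)^2}\right)dY=\int_{-Y_0}^{Y_0}\frac{6Y^2-2\Delta}{\Delta^2}\,dY=-\frac{4\eta^2Y_0}{\Delta^2}.$$
This cancellation is the reason for the coefficient $3$ in (15).

The contribution of the tangency to $\langle G\rangle$ is therefore $O(1+\eta^2\Delta^{-3/2})$. It is supported in the bounded set $\mathcal N\cap\{\Delta>\eta^2\}$. Since $\int_{\eta^2}^\infty\eta^4\Delta^{-3}d\Delta=1/2$, its $L^2$ norm is $O(1)$. This proves the second bound in (12). ∎
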